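# Temporal Difference Learning with Almost No Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time bounds for temporal difference methods run along a trajectory contain a burn-in time that multiplies the mixing time by the horizon $H=1/(1-\gamma)$. We determine when this product is real.

In the tabular model it is not. For every irreducible behavior chain, the burn-in of ordinary Q-learning is, up to logarithms, the largest hitting time of the chain, which no algorithm can avoid. A variance-reduced version attains the minimax rate with the same burn-in. We also show that delaying each TD(0) update until its state is next visited removes the Markov bias exactly, so one-shot averaging divides the steady-state error by $N$ for any number $N$ of agents.

With linear function approximation the answer changes. On slowly mixing chains, the worst-case burn-in of TD(0) scales as the mixing time times $\sqrt H$, with matching upper and lower bounds. One-shot averaging must pay the full product, whatever algorithm the agents run.

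## 1 Introduction

Liu and Olshevsky (2021a) showed that $N$ agents who run TD(0) separately and average once can divide the variance by $N$. Their analysis, like many others, assumes independent transitions. An agent that follows a trajectory sees dependent ones, and the natural question is what this dependence costs.

The usual answer comes from waiting for the chain to mix and then collecting one contraction of the Bellman operator. About $H$ contractions are needed, so the mixing time is paid $H$ times. A model-based learner stores its transitions and pays it only once. This leaves open whether slow mixing separates model-free from model-based learning.

### 1.1 Related Literature

**Tabular learning from a trajectory:** Even-Dar and Mansour (2003), Beck and Srikant (2012), and Qu and Wierman (2020) give bounds in which a cover or mixing time multiplies powers of $H$. The sharpest bounds we know for Q-learning (Li et al., 2024) and for its variance-reduced form (Li et al., 2022) have the burn-in $Ht_{\rm mix}/\pi_{\min}$. Here $\pi_{\min}$ is the smallest stationary probability of a state-action pair. Peng (2026) treats asynchronous TD, and Chen et al. (2026) survey the area.

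**Linear function approximation:** Markov sampling is analyzed by Bhandari et al. (2018), Srikant and Ying (2019), and Lee and Orabona (2026). Kotsalis et al. (2022) and Li, Lan and Pananjady (2023) give accelerated variants. To our knowledge, every earlier geometric convergence time for such online methods contains $Ht_{\rm mix}$. Replay methods (Agarwal et al., 2022; Nakul et al., 2026) store a buffer of transitions instead.

**Distributed methods:** Tian et al. (2024) extend one-shot averaging to Markov sampling. Their bound has a term $\tilde O(1/T^2)$ that is not divided by $N$, so the speedup needs $T\gtrsim N$. With a constant step-size $\alpha$, Markov data generally causes a bias of order $\alpha$ (Huo et al., 2023), which averaging cannot remove.

### 1.2 Our Contribution

The table omits logarithms. The notation is defined in Section 2.

| Quantity | Earlier bounds | This paper |
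|---|---|---|
| Samples for Q-learning | $\frac{H^4}{\pi_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{\pi_{\min}}$ | $\frac{H^4}{\pi_{\min}\epsilon^2}+t_{\rm hit}$ |
| Samples for model-free control | $\frac{H^3}{\pi_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{\pi_{\min}}$ | $\frac{H^3}{\pi_{\min}\epsilon^2}+t_{\rm hit}$ |
| One-shot error not divided by $N$ | $1/T^2$ | exponentially small (tabular) |
| Burn-in of linear TD(0), $t_{\rm mix}\ge H$ | $Ht_{\rm mix}/\omega$ or larger | $\sqrt H\,t_{\rm mix}/\omega$, tight |

The tabular proofs read the trajectory backward. The backward walk we use is a form of the action-replay process of Watkins and Dayan (1992). The new point is that its waiting times telescope. Exact unbiasedness comes from the last-exit trees in the proof of the Markov chain tree theorem (Anantharam and Tsoucas, 1989).

We also borrow the total variance inequality (Azar et al., 2013), monotone comparison (Wainwright, 2019a), and recentering (Sidford et al., 2018; Wainwright, 2019b). The linear upper bound is a pathwise form of the Dirichlet identity of Ollivier (2018) and Liu and Olshevsky (2021b). Pathwise analysis of TD goes back to Schapire and Warmuth (1996).

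## 2 Preliminaries

### 2.1 Markov Decision Processes

The MDP has $S$ states, $A$ actions, transition probabilities $P(s'|s,a)$ and discount $\gamma\in(0,1)$. A fixed policy $\mu$ generates a trajectory $(s_t,a_t)$ from an arbitrary initial state.

**Assumption 1.** The state chain under $\mu$ is irreducible. It may be periodic.

Let $\pi$ be its stationary distribution, $\pi(s,a)=\pi(s)\mu(a|s)$, and $\pi_{\min}=\min_{s,a}\pi(s,a)$. Define
$$h(x,y)=E_x\min\{t\ge0:s_t=y\},\qquad t_{\rm hit}=\max_{x,y}h(x,y).$$
If $t_{\rm mix}$ is the total variation mixing time, then $t_{\rm hit}=\tilde O(t_{\rm mix}/\pi_{\min})$. The letters $c,C$ denote positive absolute constants.

### 2.2 The Tabular Model

Here $\pi_{\min}>0$, and the reward $r(s,a)\in[0,1]$ is observed when $(s,a)$ is visited. To *apply* a transition $(s,a,s')$ is to set
$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\,[r(s,a)+\gamma V(s')].\tag{1}$$
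Q-learning uses $V(s')=\max_{a'}Q(s',a')$ and estimates the optimal table $Q^*$. TD(0) for a target policy $\nu$, which may differ from $\mu$, uses $V(s')=\sum_{a'}\nu(a'|s')Q(s',a')$ and estimates $Q^\nu$. Ordinarily each transition is applied immediately.

The following two variants store $O(SA)$ numbers per agent.

**Algorithm 1 (Recentered Q-learning).** Set $\bar Q=0$. For $j=0,\dots,J-1$, let $\bar V=\max_a\bar Q(\cdot,a)$ and run two phases of $\lfloor T/(2J)\rfloor$ steps each.

1. For each pair, let $\hat r(s,a)$ be the average of $r(s,a)+\gamma\bar V(s')$ over its first $n$ transitions in the phase.
2. Run Q-learning from $\bar Q-2^{1-j}H$, with $\hat r(s,a)-\gamma\bar V(s')$ in place of the reward. The result is the new $\bar Q$.

**Algorithm 2 (Delayed TD(0) with one-shot averaging).** Each of $N$ agents has an independent trajectory and does the following.

1. Skip a number of steps equal to the sum of $k$ independent uniform draws from $\{0,\dots,\lfloor T/k\rfloor\}$. Set $Q=0$.
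2. Run $T$ further steps. On arriving at $s$, apply the transition stored at $s$, if there is one. Then act, and store the new transition at $s$.

The output $\hat Q$ is the average of the $N$ final tables.

### 2.3 The Linear Model

Now the goal is to evaluate $\mu$ with features $\phi_t=\phi(s_t)$ and real rewards $r_t=r(s_t,a_t,s_{t+1})$. TD(0), without projection, is
$$\theta_{t+1}=\theta_t+\alpha\delta_t\phi_t,\qquad \delta_t=r_t+\gamma\theta_t^T\phi_{t+1}-\theta_t^T\phi_t.$$

**Assumption 2.** We have $\|\phi(s)\|\le1$. For some integer $\tau$ and some $\omega\in(0,1]$, every state $s$ satisfies $E_s\sum_{t<\tau}\phi_t\phi_t^T\succeq\frac{\tau\omega}{2}I$.

Under the usual condition $E_\pi[\phi\phi^T]\succeq\omega I$, this holds with $\tau=3t_{\rm mix}\lceil\log_2(4/\omega)\rceil$.

Let $\theta^*$ be the TD fixed point, let $\xi_t$ be the TD error at $\theta^*$, and let $\sigma^2=\max_sE_s\xi_0^2$. Since $E_\pi[\xi_0\phi_0]=0$, the Poisson equation
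$$\psi(s)-E_s\psi(s_1)=E_s[\xi_0\phi_0]\tag{2}$$
has a solution. Put $\beta=\max_s\|\psi(s)\|$. One can always take $\beta\le4\sigma t_{\rm mix}$. If the features represent the value function exactly, one can take $\beta=0$.

## 3 Convergence Analyses

### 3.1 Q-learning in the Tabular Model

**Theorem 1.** Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $L=\log(16SAT/\delta)$.

(a) Let $\epsilon\in(0,H]$. Run Q-learning from $Q_0=0$ with $\alpha=\epsilon^2/(40H^3L)$. Then $\|Q_T-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$, provided
$$T\ge C\Big(t_{\rm hit}+\frac{H^4L}{\pi_{\min}\epsilon^2}\Big)\log\frac{2H}{\epsilon\delta\pi_{\min}}.$$

(b) Let $\epsilon\in(0,1)$. Run Algorithm 1 with $J=\lceil\log_2(H/\epsilon)\rceil$, $n=\lceil400H^3L/\epsilon^2\rceil$ and $\alpha=1/(200H^2L)$. Its output has the same guarantee, provided
$$T\ge CJ\Big(t_{\rm hit}+\frac{H^3L}{\pi_{\min}\epsilon^2}\Big)\log\frac{2J}{\delta\pi_{\min}}.$$

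(c) Fix any transition probabilities and behavior policy satisfying Assumption 1, and any $T<t_{\rm hit}/2$. For every algorithm, there are an initial state and a reward function on which its error is at least $1/2$ with probability at least $1/4$.

All proofs are in the supplementary information.

With a generative model, the dependence $H^4/\epsilon^2$ is sharp for Q-learning (Li et al., 2024), and $H^3/\epsilon^2$ is sharp for all algorithms (Azar et al., 2013). Theorem 1 says that using a trajectory adds only $t_{\rm hit}$. By part (c), this addition is necessary on every chain, even with unlimited memory. Slow mixing therefore gives model-based learning no advantage in burn-in beyond logarithms. The step-sizes use no information about the chain.

**Comparison to earlier work:** Suppose the behavior chain is a lazy random walk on a ring of $S$ states, with a bounded number of equally likely actions. The earlier burn-in is $HS^3$, and ours is $S^2$.

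### 3.2 Distributed TD(0) in the Tabular Model

Define
$$T_0=4t_{\rm hit}+\frac{2H}{\alpha\pi_{\min}}.$$

**Theorem 2.** Suppose Assumption 1 holds, and run Algorithm 2 for any target policy $\nu$.

(a) If $\alpha\le1-\gamma$ and $T\ge2k\,t_{\rm hit}$, then for every $N$,
$$\max_{s,a}E\big(\hat Q(s,a)-Q^\nu(s,a)\big)^2\le\frac{4\alpha H^2}{N}+3H^2\big(2^{-k}+2^{1-T/(3T_0)}\big).$$

(b) Let $\epsilon\in(0,H]$, $\alpha=\min\{1/H,\,N\epsilon^2/(8H^2)\}$ and $k=\lceil\log_2(12H^2/\epsilon^2)\rceil$. This error is at most $\epsilon^2$ once
$$T\ge C\Big(t_{\rm hit}+\frac{H^2}{\pi_{\min}}+\frac{H^3}{N\pi_{\min}\epsilon^2}\Big)\log\frac{2H}{\epsilon}.$$

The whole steady-state error in part (a) is divided by $N$, because delayed TD(0) is exactly unbiased in steady state. In part (b), the minimax term is divided by $N$, and no term grows with $N$.

### 3.3 TD(0) in the Linear Model

Call a problem a *$(\tau,\omega)$-instance* if $t_{\rm mix}\le C\tau$ and Assumption 2 holds with a window of at most $C\tau$ and a constant of at least $c\omega$.

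**Theorem 3.**

(a) Suppose Assumptions 1–2 hold and $\alpha\le1/(8\sqrt H)$. Put $\Theta=H/\alpha+\alpha\tau^2$ and $v=2(1+\alpha H)\sigma^2+2\beta\sigma+4\alpha\beta^2$. Then
$$E\|\theta_T-\theta^*\|^2\le3e^{-\omega T/(40\Theta)}\|\theta_0-\theta^*\|^2+\frac{140\,\alpha^2\Theta v}{\omega}.$$
For $\alpha=\min\{1/(8\sqrt H),\sqrt H/\tau\}$, the first term decays on the time scale $(\tau+H)\sqrt H/\omega$.

(b) Let $H\ge C$, $\tau\ge1$, $\omega\le c$ and $\alpha\in(0,1]$. There is a $(\tau,\omega)$-instance with zero rewards and $\|\theta_0-\theta^*\|=1$ on which TD(0) has $E\|\theta_T-\theta^*\|^2\ge c$ for all $T\le c\tau\sqrt H/\omega$.

(c) Let $H\ge C$, $\tau\ge CH$, $\omega\le c$ and $N\le e^{c\sqrt H}$. There is a family of $(\tau,\omega)$-instances with two features, rewards in $[-1,1]$ and $\|\theta^*\|\le H$ for which the following holds. Let $N$ agents independently run any one algorithm on their own $T$-step trajectories. If the average of their estimates has mean squared error at most $H^2/400$ throughout the family, then
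$$T\ge\frac{c\,\tau H}{\omega\log(2N)}.$$

For $\tau\ge H$, parts (a) and (b) identify the best worst-case burn-in of constant step-size TD(0) as $\tau\sqrt H/\omega$. Part (c) shows that the additive burn-in of Theorem 2 cannot extend to function approximation.

**Comparison to earlier work:** Take $\beta=0$ and $\alpha\le\min\{1/(8H),\sqrt H/\tau\}$. Part (a) then gives $3e^{-c\alpha\omega T/H}\|\theta_0-\theta^*\|^2+C\alpha\sigma^2H/\omega$. This has the form of the i.i.d. bound in Theorem 1(a) of Liu and Olshevsky (2021a), with no mixing time in either term.

## 4 Conclusion

The product of mixing time and horizon is unnecessary in tabular learning. With linear features, TD(0) pays the mixing time times the square root of the horizon, and averaging parameter estimates once pays the full product.

Three points remain open. Theorem 1(a) starts below $Q^*$, and we have not treated optimistic initialization. We do not know whether the term $H^2/\pi_{\min}$ in Theorem 2 is needed. Theorem 3(b) covers only constant step-size TD(0).

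# Supplementary Information

## A Notations and Preliminary Results

### A.1 Two Identities

Let $h^*$ denote hitting times for the time-reversed state chain. Let $g(y)=\sum_x\pi(x)h(x,y)$, so that $0\le g\le t_{\rm hit}$. Then
$$h^*(x,y)=h(y,x)+g(y)-g(x).\tag{3}$$
To see this, let $P^\mu$ be the state transition matrix and $Z=(I-P^\mu+\mathbf 1\pi^T)^{-1}-\mathbf 1\pi^T$. The classical formula $h(x,y)=(Z_{yy}-Z_{xy})/\pi(y)$ (Kemeny and Snell, 1960) gives $g(y)=Z_{yy}/\pi(y)$. The reversed chain has $Z^*_{xy}=\pi(y)Z_{yx}/\pi(x)$. Both sides of (3) therefore equal $g(y)-Z_{yx}/\pi(x)$.

Next, let $Q$ be $Q^*$ or $Q^\nu$, with state values $V$. For $s'\sim P(\cdot|s,a)$, put $\sigma_Q^2(s,a)=\gamma^2\operatorname{Var}V(s')$. The Bellman equation gives
$$\sigma_Q^2=\gamma^2EV(s')^2-(Q-r)^2\le\gamma EV(s')^2-Q^2+2H.\tag{4}$$

### A.2 Forgetting the Initial Condition

Fix a policy $\nu$. Let $u_t$ be the table produced by TD(0) for $\nu$ with zero rewards and $u_0\equiv1$. It measures the remaining influence of the initial table.

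**Lemma 1.** Let $\alpha\le1-\gamma$ and $s_0\sim\pi$. With either immediate or delayed updates,
$$E\,u_T(s,a)\le2^{1-T/(3T_0)}.$$
For a fixed initial state, the same bound holds with an extra factor $1/\pi_{\min}$.

*Proof.* The last sentence follows by conditioning on $s_0$. For the rest, extend the stationary trajectory to all integer times. Transition $i$ is $(s_i,a_i,s_{i+1})$. It is applied at time $\kappa(i)$, which is $i+1$ for immediate updates and the time of the next visit to $s_i$ for delayed updates. Mark each transition independently with probability $\alpha$.

**The walker.** A walker starts at the pair $(s,a)$ at time $T$ and moves backward in time. If the transition $i$ applied at the current time is marked and leaves from the walker's pair, the walker *picks* it. The walker then dies with probability $1-\gamma$, and otherwise moves to $(s_{i+1},a')$ with $a'\sim\nu(\cdot|s_{i+1})$. With or without a pick, the time then decreases by one.

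Given the trajectory, the probability that the walker ever picks a negative index obeys the recursion defining $u$. It therefore equals $u_T(s,a)$. If $\Lambda$ is $T$ minus the smallest index picked, we get $Eu_T(s,a)=\Pr(\Lambda>T)$.

**Searches.** Reveal the trajectory and its marks backward from time $T$, only as far as needed to find the next pick. Let $f$ be the earliest revealed time. The walker's time just after a pick of $i$ is $\kappa(i)-1\ge i\ge f$.

When the next pick is not among the revealed transitions, a *search* begins. Let $x=s_f$ at that moment, and let $(y,a)$ be the walker's pair. Given the history, the unrevealed path is the reversed chain started at $x$, with fresh marks. The search has two stages.

1. Reveal back to the most recent visit to $y$ at or before $f$. This takes expected time $h^*(x,y)$. The transition at that visit is picked with probability at most $\alpha$.
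2. If it is not picked, reveal earlier excursions from $y$ to $y$ until one begins with action $a$ and a mark.

The first transition of every excursion in stage 2 is applied by time $f$, so the one found is the next pick. Read forward, these excursions are i.i.d. with the ordinary excursion law, and their mean length is $1/\pi(y)$. By Wald's identity, stage 2 takes expected time $1/(\alpha\pi(y,a))$.

Write $x_j,y_j$ for the two states in search $j$. Each search stops at a visit to $y_j$, so $x_{j+1}=y_j$. Each search also ends in a pick, so the expected number of searches is at most $H$. By (3),
$$E\Lambda\le E\sum_j\Big[h(y_j,x_j)+g(y_j)-g(x_j)+\frac1{\alpha\pi_{\min}}\Big].\tag{5}$$
The $g$ terms telescope to at most $t_{\rm hit}$, and $h(y_1,x_1)\le t_{\rm hit}$.

**The remaining terms.** Suppose search $j$, for the pair $(y,a)$, ends in stage 2. The excursion it finds has the law of an excursion from $y$ with first action $a$. Until the next search, the walker can pick only transitions inside this excursion. Hence $y_{j+1}$ lies on it.

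After its first step, $h(\cdot,y)$ is a nonnegative supermartingale along the excursion. Its initial mean is at most $1/\pi(y,a)$, because
$$\frac1{\pi(y)}=1+\sum_{a'}\mu(a'|y)\sum_{s'}P(s'|y,a')\,h(s',y).$$
By the maximal inequality, it exceeds $H/\pi_{\min}$ with probability at most $1/H$. Allowing for a search that ends in stage 1, the expected contribution of $h(y_{j+1},x_{j+1})$, given the history at the start of search $j$, is at most
$$\alpha t_{\rm hit}+\frac H{\pi_{\min}}+\frac{t_{\rm hit}}H\le\frac{2t_{\rm hit}}H+\frac1{\alpha\pi_{\min}}.$$
Substituting in (5) gives $E\Lambda\le T_0$.

This argument allows any initial $x$ and $(y,a)$, and the remainder of an interrupted search is again a search. So whenever $f$ reaches a given time, the conditional expected remaining distance is at most $T_0$. Applying Markov's inequality every $\lceil2T_0\rceil\le3T_0$ steps proves the lemma. ∎

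### A.3 A Comparison Lemma

Consider Q-learning with rewards $\rho(s,a,s')$ and Bellman operator $\mathcal T$. For a fixed table $F$ and a pair $(s,a)$, let $s'_1,s'_2,\dots$ be the successive next states observed at that pair. They are i.i.d. Define the noise
$$W_n^F(s,a)=\sum_{i=1}^nw_i\Big[\rho(s,a,s_i')+\gamma\max_{a'}F(s_i',a')-\mathcal TF(s,a)\Big],\qquad w_i=\alpha(1-\alpha)^{n-i}.$$
Note that $w_i\le\alpha$ and $\sum_iw_i^2\le\alpha$.

**Lemma 2.** Suppose tables $F^+,F^-$ and $m\ge0$, and a number $B\ge0$, satisfy
$$\mathcal TF^+\le F^+-m,\qquad\mathcal TF^-\ge F^-+m,\qquad\mathcal TF^--B\le Q_0\le\mathcal TF^+.$$
Suppose also that $|W_n^{F^\pm}|\le m$ for all $n\le T$. Let $u$ be defined by a policy $\nu$ that is greedy for $F^-$. Then $F^--Bu_t\le Q_t\le F^+$ for all $t\le T$.

*Proof.* We use induction on $t$. Suppose a pair has been updated at times $t_1,\dots,t_n<t$. At that pair,
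$$Q_t=(1-\alpha)^nQ_0+\sum_iw_i\Big[\rho(s,a,s'_i)+\gamma\max_{a'}Q_{t_i}(s_i',a')\Big],$$
$$u_t=(1-\alpha)^n+\gamma\sum_iw_i\,u_{t_i}(s_i',\nu(s_i')).$$
Since $\sum_iw_i=1-(1-\alpha)^n$, inserting $Q_{t_i}\le F^+$ gives $Q_t\le\mathcal TF^++m\le F^+$. For the other direction, bound each maximum below by the entry at $\nu(s_i')$ and insert $Q_{t_i}\ge F^--Bu_{t_i}$. This gives $Q_t\ge\mathcal TF^--m-Bu_t\ge F^--Bu_t$. ∎

## B Proof of Theorem 1

For $\epsilon\le H$, let $\eta=\epsilon/(8H^2)$ and define, entrywise,
$$F^\pm=Q^*\mp\eta(Q^*)^2\pm\epsilon/2.$$
Both tables are within $\epsilon/2$ of $Q^*$. The maps $q\mapsto q\mp\eta q^2$ are increasing and $\frac54$-Lipschitz on $[0,H]$, so they commute with maximizing over actions. By (4),
$$F^+-\mathcal TF^+=\mathcal TF^--F^-=\eta\big[\gamma EV^*(s')^2-(Q^*)^2\big]+\frac\epsilon{2H}\ \ge\ m_\epsilon:=\eta\sigma_{Q^*}^2+\frac\epsilon{4H}.\tag{6}$$

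**Proof of part (a):** The bracketed terms in $W_n^{F^\pm}$ are centered, bounded by $2H$, and have variance at most $2\sigma_{Q^*}^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, all pairs and all $n\le T$ satisfy
$$|W_n^{F^\pm}|\le2\sigma_{Q^*}\sqrt{\alpha L}+2\alpha HL\le\eta\sigma_{Q^*}^2+\frac{10\alpha LH^2}\epsilon=m_\epsilon.$$
Since $F^+\ge0$ and $F^-\le H$, Lemma 2 applies with $B=H$. It gives
$$Q^*-\epsilon/2-Hu_T\le Q_T\le Q^*+\epsilon/2.$$
By Lemma 1 and $SA\le1/\pi_{\min}$,
$$\Pr\Big(\|u_T\|_\infty>\frac\epsilon{2H}\Big)\le\frac{4H}{\epsilon\pi_{\min}^2}\,2^{-T/(3T_0)}.$$
This is at most $\delta/2$ for the stated $T$.

**Proof of part (b):** Let $\epsilon_j=2^{-j}H$, which exceeds $\epsilon$ for $j<J$. We show that epoch $j$ turns $\|\bar Q-Q^*\|_\infty\le\epsilon_j$ into $\|\bar Q-Q^*\|_\infty\le\epsilon_j/2$. Each phase is analyzed conditionally on its past.

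From any state, the expected time to observe a given pair $n$ times is at most $t_{\rm hit}+n/\pi_{\min}$. By repeated use of Markov's inequality, all first phases collect their samples with probability at least $1-\delta/4$.

Put $\Delta=\hat r-r-\gamma P\bar V$. Bernstein's inequality and the choice of $n$ give
$$|\Delta|\le(\sigma_{Q^*}+\epsilon_j)\sqrt{2L/n}+2HL/n\le m_{\epsilon_j/2}.$$
The second phase has Bellman operator $\mathcal T+\Delta$. By (6) at accuracy $\epsilon_j/2$ and monotonicity, its fixed point $\tilde Q$ satisfies $\|\tilde Q-Q^*\|_\infty\le\epsilon_j/4$. Hence $\|\tilde Q-\bar Q\|_\infty\le5\epsilon_j/4$, and the phase starts between $\tilde Q-4\epsilon_j$ and $\tilde Q$.

Apply Lemma 2 with the tables $\tilde Q\pm\epsilon_j/8$, with $m=\epsilon_j/(8H)$ and $B=4\epsilon_j$. The noise comes from $\gamma(\tilde V-\bar V)(s')$, where $\tilde V=\max_a\tilde Q(\cdot,a)$. Hoeffding's inequality bounds it by $\frac54\epsilon_j\sqrt{2\alpha L}=m$. All these Bernstein and Hoeffding events together fail with probability at most $3SATe^{-L}\le\delta/2$.

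By Lemma 1, every second phase ends with $\|u\|_\infty\le1/32$, except with total probability $\delta/4$. Its output is then within $\epsilon_j/4$ of $\tilde Q$, and so within $\epsilon_j/2$ of $Q^*$.

**Proof of part (c):** If every state were hit from every state within $T$ steps with probability at least $1/2$, we would have $t_{\rm hit}\le2T$. So there are states $x,y$ such that the chain started at $x$ misses $y$ with probability above $1/2$. On that event, the rewards $r\equiv0$ and $r(s,a)=\mathbf 1\{s=y\}$ produce identical data. Their values $Q^*(y,\cdot)$ differ by at least $1$, so any output is wrong by at least $1/2$ for one of them. ∎

## C Proof of Theorem 2

We work on the two-sided stationary trajectory. An *exit* from $y$ is a pair $(a,s')$, and its weight is $\mu(a|y)P(s'|y,a)$.

Let $Y_t$ consist of $s_t$ together with the last exit before time $t$ from every other state. These exits form a tree directed toward the root $s_t$. Let $(\tilde a_t,\tilde s_t)$ be the last exit from $s_t$ before time $t$. This is the transition that the delayed method applies at time $t$.

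Define $\mathcal H_t=\sigma\big(Y_t,(s_i,a_i)_{i\ge t}\big)$. These $\sigma$-fields grow as $t$ decreases, and $\mathcal H_t$ determines every transition applied after time $t$.

**Lemma 3.** Given $\mathcal H_t$, the exit $(\tilde a_t,\tilde s_t)$ has law $\mu(a|s_t)P(s'|s_t,a)$.

*Proof.* Give each rooted tree the product of the weights of its exits. A tree together with an exit from its root assigns an exit to every state. The resulting graph has exactly one cycle, and the root lies on it.

One step of the chain draws an exit from the root, advances the root along this cycle, and sets aside the exit of the new root. The assignment of exits does not change when the root advances. The step is therefore a weight-preserving bijection on pairs (tree, exit from the root).

It follows that the law proportional to tree weight is invariant. Under this law, the exit set aside has its ordinary distribution given the new tree. In the two-sided stationary version of this process, the root follows our stationary chain. Every state has been left in the past, so the tree is $Y_t$. Finally, the future depends on the past only through $s_t$. ∎

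Let the walker of Lemma 1 collect the reward of each transition it picks. Let $Q^\infty_t(s,a)\in[0,H]$ be its expected total reward, given the trajectory, when it starts from $(s,a)$ at time $t$. This table obeys the delayed recursion at all times. The run started from zero at time $0$ counts only the rewards collected before the first pick of a negative index. Hence
$$0\le Q_T^\infty-Q_T\le Hu_T.\tag{7}$$

**Lemma 4.** Entrywise, $EQ_T^\infty=Q^\nu$ and $E(Q_T^\infty-Q^\nu)^2\le2\alpha H^2$.

*Proof.* Start the walker from $(s,a)$ at time $T$. Let $p_t(x)$ be the probability, given the trajectory, that it is alive at the pair $x$ at time $t$. This is $\mathcal H_t$-measurable. Put
$$x_t=(s_t,\tilde a_t),\qquad\zeta_t=r(x_t)+\gamma V^\nu(\tilde s_t)-Q^\nu(x_t).$$
The update (1) gives
$$\langle p_t,Q_t^\infty-Q^\nu\rangle=\langle p_{t-1},Q_{t-1}^\infty-Q^\nu\rangle+\alpha p_t(x_t)\zeta_t.$$
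The walker dies almost surely, so the left side tends to zero boundedly as $t\to-\infty$. Thus
$$Q_T^\infty(s,a)-Q^\nu(s,a)=\sum_{t\le T}\alpha p_t(x_t)\zeta_t.$$
By Lemma 3, the summands are martingale differences in reverse time. This proves unbiasedness. Since $p_t\le1$, it also bounds the second moment by
$$\alpha E\sum_{t\le T}\alpha p_t(x_t)\zeta_t^2=\alpha E\sum_{\text{picks}}\zeta_t^2.$$
By Lemma 3 again, the walker's successive pairs $X_0,X_1,\dots$ form a trajectory of the policy $\nu$, killed with probability $1-\gamma$ at each step. The last expression is therefore $\alpha\sum_j\gamma^jE\sigma^2_{Q^\nu}(X_j)$. By (4) and Jensen's inequality,
$$E\sigma_{Q^\nu}^2(X_j)\le\gamma EQ^\nu(X_{j+1})^2-EQ^\nu(X_j)^2+2H.$$
The sum telescopes to at most $2H^2$. ∎

**Proof of parts (a) and (b):** Let $n=\lfloor T/k\rfloor+1\ge2t_{\rm hit}$. Run the chain from $x$. Compare its occupation measure over the first $n$ steps with that over the $n$ steps starting when it hits $y$. This shows that rows $x$ and $y$ of $\frac1n\sum_{j<n}(P^\mu)^j$ differ by at most $h(x,y)/n\le1/2$ in total variation. So after step 1 of Algorithm 2, each agent's state is within $2^{-k}$ of $\pi$.

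Put $b=2^{-k}+2^{1-T/(3T_0)}$. All tables lie in $[0,H]$. By (7) and Lemmas 1 and 4, each entry of an agent's table has bias at most $H\min\{b,1\}$ and variance at most $4\alpha H^2+2H^2b$. The agents are independent, so part (a) follows. Part (b) follows by substitution, taking $T\ge3T_0(k+1)$. ∎

## D Proof of Theorem 3

**Proof of part (a):** Put
$$e_t=\theta_t-\theta^*,\quad x_t=e_t^T\phi_t,\quad y_t=e_t^T\phi_{t+1},\quad d_t=x_t-\gamma y_t,$$
so that $\delta_t=\xi_t-d_t$. We have $2x_td_t=x_t^2-\gamma^2y_t^2+d_t^2$. Since $|y_t-x_{t+1}|\le\alpha|\delta_t|$, convexity gives $\gamma^2y_t^2\le\gamma x_{t+1}^2+H\alpha^2\delta_t^2$. Expanding $\|e_{t+1}\|^2$ therefore gives, on every path,
$$\|e_{t+1}\|^2-\alpha\gamma x_{t+1}^2\le\|e_t\|^2-\alpha\gamma x_t^2-\frac\alpha Hx_t^2-\alpha d_t^2+2\alpha\xi_tx_t+\alpha^2(1+\alpha H)\delta_t^2.$$
The last term is at most $2\alpha^2(1+\alpha H)\xi_t^2+\frac\alpha2d_t^2$. By (2),
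$$E[\xi_tx_t]=E\big[e_t^T\psi(s_t)-e_{t+1}^T\psi(s_{t+1})+\alpha\delta_t\phi_t^T\psi(s_{t+1})\big].$$
Also $2\alpha^2\beta|\delta_t|\le2\alpha^2\beta|\xi_t|+\frac\alpha4d_t^2+4\alpha^3\beta^2$. Define
$$\Phi_t=\|e_t\|^2-\alpha\gamma x_t^2+2\alpha e_t^T\psi(s_t)+4\alpha^2\beta^2,$$
which satisfies $\frac58\|e_t\|^2\le\Phi_t\le\frac54\|e_t\|^2+8\alpha^2\beta^2$. The estimates above combine to give
$$E\Phi_{t+1}\le E\Phi_t-E\Big[\frac\alpha Hx_t^2+\frac\alpha4d_t^2\Big]+\alpha^2v.\tag{8}$$

Now consider the window $t\le i<t+\tau$, and let sums range over it. By (2), any partial sum of future terms $\xi_i\phi_i$ has conditional mean of norm at most $2\beta$. So a partial sum within the window has second moment at most $\tau(\sigma^2+4\beta\sigma)\le2\tau v$. For $j$ in the window, this gives
$$E\|e_j-e_t\|^2\le4\alpha^2\tau v+2\alpha^2\tau\sum Ed_i^2.$$
By Assumption 2,
$$\frac{\tau\omega}2E\|e_t\|^2\le2\sum Ex_i^2+4\alpha^2\tau^2\sum Ed_i^2+8\alpha^2\tau^2v\le16\Theta\sum E\Big[\frac\alpha Hx_i^2+\frac\alpha4d_i^2\Big]+8\alpha^2\tau^2v.$$
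Sum (8) over the window, and use $\Theta\ge2\tau$, $\Theta\ge1/\alpha$ and the upper bound on $\Phi_t$. The result is
$$E\Phi_{t+\tau}\le\Big(1-\frac{\tau\omega}{40\Theta}\Big)E\Phi_t+2\tau\alpha^2v.$$
Iterate this, use (8) on the last incomplete window, and apply the two bounds on $\Phi$. This proves part (a).

**A construction for the lower bounds.** Let $\lambda=H^{-1/2}$. A *hub* state has zero feature and zero reward. At each step it starts a *tour* with probability $q=\omega/\tau$, and otherwise stays put. A tour is a deterministic sequence of $\ell=O(\tau)$ states that leads back to the hub and satisfies $\sum\phi\phi^T\succeq c\tau I$.

For small $\omega$ we have $q\ell\le1/8$. From any start, the chain is then at the hub at time $\ell$ with probability at least $7/8$, so $t_{\rm mix}\le\ell$. It completes a full tour within $3\ell+1$ steps with probability at least $q\ell/2$. Any such chain is therefore a $(\tau,\omega)$-instance. Trajectories start at the hub.

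**Proof of part (b):** If $\alpha\le\sqrt H/\tau$, take a single state with feature $\sqrt\omega$. Then $\theta_T=(1-\alpha\omega/H)^T\theta_0$, which proves the claim.

Otherwise we work in $\mathbb R^2$ with basis $\mathbf e_1,\mathbf e_2$ and $\theta_0=\mathbf e_1$. All features below are divided by $10$, which amounts to using the step-size $\alpha_0=\alpha/100$. A step from $\phi$ to $\phi'$ multiplies $\theta$ by
$$M(\phi,\phi')=I-\alpha_0\phi(\phi-\gamma\phi')^T.$$
The tour is built from two kinds of pieces.

A *display* of a unit vector $w$ is $\tau$ repetitions of the features $w,0$. It fixes $w^\perp$ and multiplies $w$ by $(1-\alpha_0)^\tau\le e^{-\sqrt H/100}\le\lambda$.

A *turn* moves the feature in steps of length at most $\lambda$. The feature goes radially from $0$ to the unit circle, rotates by $\lambda$ per step until the image of $\mathbf e_1$ has turned through $\pi/2$, and returns radially to $0$. Each radial part changes the angle of $\theta$ by at most $0.05$.

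To bound the length of a turn, let $\chi$ be the angle from $\theta$ to the feature. One step on the circle changes the angle of $\theta$ by $-\alpha_0\lambda(\sin^2\chi+O(\lambda))$. So $\chi$ advances by between $\lambda/2$ and $2\lambda$ per step, and $\sin^2\chi\ge1/2$ on a constant fraction of each revolution. A turn therefore takes $n=O(1/(\alpha_0\lambda))=O(\tau)$ steps.

Let $M$ be the matrix of the turn. Its factors are $I+O(\alpha_0\lambda)$, so all partial products and their inverses have norm $O(1)$. Direct multiplication gives $M(\phi',\phi)M(\phi,\phi')=I+O(\alpha_0\lambda^2)$ for consecutive features. Hence the matrix $M'$ of the same turn traversed backward satisfies $M'M=I+O(\lambda)$.

The tour is a display of $\mathbf e_2$, the turn, a display of a unit vector orthogonal to $M\mathbf e_1$, and the backward turn. The two displayed vectors are nearly orthogonal, so $\sum\phi\phi^T\succeq c\tau I$. The second display fixes $M\mathbf e_1$, so the matrix of the tour is $\mathbf e_1\mathbf e_1^T+O(\lambda)$.

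A tour thus preserves the cone $|\theta^{(2)}|\le|\theta^{(1)}|$ and multiplies the first coordinate $\theta^{(1)}$ by $1+O(\lambda)$. During a tour, $\|\theta\|$ stays above a constant times the starting value of $|\theta^{(1)}|$. With probability at least $1/2$, at most $2qT\le2c/\lambda$ tours have begun by time $T$. For small $c$, this proves the claim.

**Proof of part (c):** Use two tours of length $\tau$, with features $(\cos\lambda j,\pm\sin\lambda j)$ and rewards $\cos\lambda j$ for $j=1,\dots,\tau$. A new tour has sign $+$ with probability $(1+z)/2$, where $|z|\le1/2$ indexes the family.

Let $\Omega$ be rotation by $\pi/2$. Over a tour, $\sum\phi_j\phi_j^T=\frac\tau2I+O(1/\lambda)$. The fixed point equation is therefore
$$\big[(1-\gamma\cos\lambda)I+z\gamma\sin\lambda\;\Omega+O(1/\tau)\big]\,\theta^*(z)=\mathbf e_1+O(1/(\lambda\tau)).$$
When $H$ and $\tau/H$ are large, $\|\theta^*(z)\|/H$ is within one percent of $(9/4+Hz^2)^{-1/2}$. In particular, it is always at most $1$, it is at least $0.6$ at $z=0$, and it is at most $0.25$ at $z=4\lambda$.

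Let $\hat\theta$ be one agent's estimate, and let $f(z)=E_z\hat\theta/H$. The assumed accuracy gives
$$\|f(z)-\theta^*(z)/H\|\le0.05,\qquad E_0\|\hat\theta\|^2\le2NH^2.$$
If $\varsigma_1,\varsigma_2,\dots$ are the signs of the observed tours, then $f(z)=E_0\big[\hat\theta\prod_i(1+z\varsigma_i)\big]/H$, which is a polynomial. The number of tours is independent of their signs and is dominated by a binomial variable with mean $qT$. By Cauchy–Schwarz, for all complex $z$,
$$\|f(z)\|\le\sqrt{2N}\,e^{qT|z|^2/2}.$$

Set $D=\lceil\log2N\rceil+3$, $R=\sqrt{D/(qT)}$ and $\varrho=\min\{1/2,R/e^3\}$. By Cauchy's estimate, the $j$-th coefficient of $f$ has norm at most $e^DR^{-j}$. So the truncation of $f$ to degree $D$ is within $0.01$ of $f$ on $[-\varrho,\varrho]$, and its norm there is at most $1.1$. Bernstein's inequality for polynomials bounds the derivative of the truncation by $2D/\varrho$ on $[-\varrho/2,\varrho/2]$.

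If $4\lambda\le\varrho/2$, the truncation changes by at least $0.23$ between $0$ and $4\lambda$, which forces $\varrho\le35\lambda D$. Otherwise the same inequality holds trivially. The condition on $N$ makes $35\lambda D<1/2$, so $R\le35e^3\lambda D$. Rearranging gives $qT\ge cH/D$, which is the claim. ∎
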